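# Neural Monge map estimation with black-box costs needs many nested rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural optimal transport (OT) solvers for general costs replace the Monge problem by a game with two nested optimizations. We show that, at polynomial size, no bounded number of nested optimizations suffices in the worst case when the cost is accessed only through its values and derivatives. Our model allows $k$ nested layers, which solve global optimization problems over $s$ bits exactly and compute integrals to relative accuracy about $1/s$. Take uniform marginals on the $d$-dimensional cube and smooth twisted costs with values in $[0,1]$. Distinguishing an OT cost of at most $0.01$ from one of at least $0.99$ then requires $s\ge 2^{\Omega(d/k)}$. Polynomial size therefore needs $\Omega(d/\log d)$ layers, while $O(d\log d)$ Sinkhorn layers suffice to estimate the cost. The lower bound is unconditional. It rests on a new switching lemma, which shows that constant-depth Boolean circuits of quasi-polynomial size cannot approximate the size of a maximum bipartite matching within any constant factor. For the quadratic cost and discrete marginals given by explicit generator circuits, we also show that evaluating the Monge map is PSPACE-complete.

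## 1 Introduction

Many learning tasks ask for a map that carries one distribution to another at the least possible cost. Given distributions $\rho_a,\rho_b$ and a cost $c$, this is the **Monge problem**

$$
\min_{T_\sharp\rho_a=\rho_b}\int c(x,T(x))\,d\rho_a(x), \tag{1}
$$

and its solution $T_*$ is the **Monge map**.

In high dimension, (1) cannot be solved on a grid. Fan et al. (2021) instead train a map network against a potential network. Their algorithm accepts a general cost and uses it only through evaluations and gradients. For a subclass of costs, they bound the error of the map by two duality gaps. Each iteration is about as expensive as an iteration of a generative adversarial network (GAN).

This leaves open whether a game of moderate size can make the gaps small. Ordinary query lower bounds give an unsatisfying answer. A cost that hides a random permutation takes exponentially many evaluations to explore, yet one exact minimization of $c(x,\cdot)$ reveals where $x$ should go. Such examples leave room for the hope that the whole difficulty lies in solving a few global optimization problems.

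We show that this hope fails. We grant the solver exact global optimization and approximate integration, allow these operations to be nested, and count the levels of nesting. **Our contributions** are as follows.

1. For smooth twisted costs given as black boxes, a solver with $k$ levels needs size $2^{\Omega(d/k)}$ to estimate the OT cost even crudely (Theorem 1). The same holds for making the duality gaps small (Corollary 1).
2. At polynomial size and constant accuracy, the number of levels needed to estimate the cost is $d$ up to logarithmic factors. Sinkhorn's algorithm attains it (Proposition 1).
3. We prove an exponential lower bound for constant-depth circuits that approximate the maximum matching size (Theorem 2).
4. For the quadratic cost between explicit discrete generators, the Monge map is PSPACE-complete. Polynomial-size networks always approximate it, within a fixed mean squared error per coordinate, if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ (Theorem 3).

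## 2 A brief background of the max-min formulation

Let $d\ge2$ be even and let $X=[-1,1]^d$. Until Section 6.2, both marginals are the uniform distribution $\rho$ on $X$. Write $C(c)$ for the minimum of $\int c\,d\pi$ over couplings $\pi$ of $\rho$ with itself.

**Assumption 1 (on the cost).** The class $\mathcal C_d$ consists of the nonnegative $c\in C^\infty(\mathbb R^d\times\mathbb R^d)$ with the following properties.

- The maps $y\mapsto\nabla_xc(x,y)$ and $x\mapsto\nabla_yc(x,y)$ are injective.
- On $X\times X$ we have $c\le1$, and the norms of $\nabla c$, $\nabla^2c$ and $(\nabla^2_{xy}c)^{-1}$ are at most $\Lambda=K_0d^5$. Here $K_0$ is a sufficiently large absolute constant.

For these costs the Monge map exists, is unique almost everywhere, and has cost $C(c)$ (Villani, 2009, Theorem 10.28).

For Borel maps $T:X\to X$ and bounded Borel functions $f:X\to\mathbb R$, the objective of Fan et al. is

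$$
\mathcal L(T,f)=\int\big[c(x,T(x))-f(T(x))\big]\,d\rho(x)+\int f\,d\rho .
$$

Kantorovich duality gives $\sup_f\inf_T\mathcal L=C(c)$. The duality gaps are

$$
\mathcal E_1=\mathcal L(T,f)-\inf_{\widetilde T}\mathcal L(\widetilde T,f),\qquad
\mathcal E_2=C(c)-\inf_{\widetilde T}\mathcal L(\widetilde T,f).
$$

Both are nonnegative, so

$$
|\mathcal L(T,f)-C(c)|\le\mathcal E_1+\mathcal E_2. \tag{2}
$$

## 3 Proposed model

Fix an integer $s\ge d$. A *number* is a multiple of $2^{-s}$ in $[-2^s,2^s]$.

**Definition 1 (Nested solver).** A solver of *size* $s$ and *depth* $k\ge0$ takes at most $s$ adaptively chosen steps and outputs at most $s$ numbers. There are three kinds of step.

- **Evaluation.** Name a point $(x,y)$. Receive $c$ and all its derivatives there.
- **Optimization** (if $k\ge1$). Name a list of at most $2^s$ solvers of size $s$ and depth $k-1$, each of which outputs one number $a_w$. Receive $\max_wa_w$ or $\min_wa_w$, with the first index attaining it.
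- **Integration** (if $k\ge1$). Name such a list. Receive a number within $1/s$ of $\ln(\operatorname{mean}_we^{a_w})$.

Computation between steps is unrestricted. A guarantee must hold for all admissible answers to integration steps. A randomized solver is a distribution over solvers that meets its guarantee with probability at least $2/3$ for each cost.

Ordinary averages are available too. If $|a_w|\le b$ with $b\ge1$, integrating $\ln(a_w+2b)$ gives their mean within $O(b/s)$.

Stochastic gradient training with $s$ cost evaluations has depth zero. The max-min problem over networks with finite-precision weights, solved to global optimality, has depth three: a maximum, a minimum and an integral. The networks may themselves evaluate $c$. Each nested $c$-transform or Sinkhorn update, over an exponentially fine grid, adds one level.

**Theorem 1 (Depth lower bound).** *There is an absolute constant $\alpha>0$ with the following property. Suppose a possibly randomized solver of size $s$ and depth $k\ge1$ distinguishes $C(c)\le0.01$ from $C(c)\ge0.99$ for all $c\in\mathcal C_d$. Then*

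$$
s\ge2^{\alpha d/k}.
$$

To discuss maps, partition $X$ into at most $2^s$ congruent cubes. We say that $(T,f)$ is *produced at size $s$ and depth $k$* if both functions are constant on each cube, and their values there are output by a solver of that size and depth. We require $T(x)\in X$ and $|f|\le s$.

**Corollary 1 (Maps and duality gaps).** *After decreasing $\alpha$, the same bound holds if a pair produced at size $s$ and depth $k\ge1$ satisfies $\mathcal E_1+\mathcal E_2\le1/4$ for every $c\in\mathcal C_d$. It also holds if $\|T-T_*\|_{L^2(\rho)}\le1/(4\Lambda)$ for every $c\in\mathcal C_d$.*

Both results are proved in Appendix C. In the other direction, the standard analysis of Sinkhorn's algorithm gives the following bound, which we verify in Appendix D.

**Proposition 1 (Depth upper bound).** *For each fixed $\varepsilon\in(0,1)$, Algorithm 1 gives a solver of polynomial size and depth $O(d\log d)$ that estimates $C(c)$ within $\varepsilon$ for all $c\in\mathcal C_d$.*

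> **Algorithm 1: Sinkhorn's algorithm as a nested solver**
>
> **Input:** the centers of $N$ congruent cubes partitioning $X$, a temperature $\eta$, and an integer $J$.
>
> 1. Set $h_0=0$. Let $c_j(z,z')$ be $c(z,z')$ for even $j$ and $c(z',z)$ for odd $j$.
> 2. For $j=0,\dots,J$, define $h_{j+1}(z)=-\eta\ln\operatorname{mean}_{z'}\exp\big((h_j(z')-c_j(z,z'))/\eta\big)$.
>
> **Output:** $\operatorname{mean}(h_J+h_{J+1})$.

**Comparison with GAN.** A GAN only has to match the marginals, and in Theorem 1 the identity map does so. The GAN objective is also shallow in our sense. Suppose a solver may evaluate two generators with at most $s$ seed bits. One level of integration gives the probability of any output under each generator, and hence the optimal discriminator. A second level gives the total variation distance. Optimality for a general black-box cost, by contrast, takes $\Omega(d/\log d)$ levels at polynomial size.

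## 4 Lower Bound via Random Restrictions

Theorem 1 reduces to a statement about Boolean circuits. Our circuits have AND and OR gates of unbounded fan-in, and negations are free. The input is the adjacency matrix of a bipartite graph with $N$ vertices on each side.

**Theorem 2 (Approximate matching).** *Let $0<\varepsilon<1/2$. Suppose a circuit with $S\ge1$ gates and depth $k\ge1$ accepts every graph with matching number at least $(1-\varepsilon)N$ and rejects every graph with matching number at most $\varepsilon N$. Then*

$$
(\log_2S+4)^7\ \ge\ 2^{-25}\,\varepsilon^4k^{-2}N^{1/k}.
$$

The proof uses the following random restriction of the edge variables of a graph $H$. Put each vertex in a set $D$ with probability $\delta$. Put each edge in a set $A$ with probability $q$, and in a set $B$ with probability $p$. All choices are independent. For $\omega=(D,A,B)$, define

$$
R_\omega(e)=\begin{cases}
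1&\text{if $e$ meets $D$ and $e\in A$},\\
*&\text{if $e$ misses $D$ and $e\in B$},\\
0&\text{otherwise.}
\end{cases} \tag{3}
$$

Edges marked $*$ remain free. A DNF of width $t$ is an OR of *terms*, each an AND of at most $t$ literals.

**Lemma 1 (Switching with a small vertex cover).** *Let $t\ge1$ be an integer and let $0<\delta\le1/2$. Set $q=1/(2t^2)$ and $p=\delta^2/(2^{12}t^7)$. Let $F$ be a DNF of width $t$ in the edge variables of a finite simple graph. With probability at least $1-3\cdot4^{-t}$, the restriction of $F$ by $R_\omega$ has a decision tree of depth at most $t$.*

*Sketch of proof of Theorem 2.* Each application of (3) removes one layer of the circuit. Every edge fixed to one meets a small vertex set, so these edges contain no large matching. The free edges still contain a nearly perfect matching. After $k$ rounds the circuit reads only $t$ free edges, and cannot tell whether the others are all absent or all present. Full proofs are in Appendices A and B.

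**Remark 1.** The classical switching lemma fixes almost half of the variables to one, which would already create a large matching. Under (3), an edge can equal one only if an endpoint lies in $D$. Moving a vertex into $D$ turns many other edges from zero to one. The usual encoding argument only fixes free variables and does not allow such changes. Appendix A uses a decoder that recovers the altered vertices in whatever order they appear.

**Remark 2.** Taking $\varepsilon=N^{-1/(8k)}$ shows that, for fixed $k$, even an approximation factor $N^{\Omega(1/k)}$ requires circuits of size $\exp(N^{\Omega(1/k)})$.

**Remark 3.** Appendix C also shows that, for $s$ below the bound of Theorem 1, the solver fails on a cost specified by a table of $s^{O(k)}$ bits. A solver of polynomial size and constant depth therefore fails, in large dimension, on costs with descriptions of polynomial length.

## 5 Related work

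Max-min solvers for OT were developed by Makkuva et al. (2020), Fan et al. (2021), Rout et al. (2022) and Korotin et al. (2023). Chu et al. (2026) analyze spurious solutions caused by sources on lower-dimensional manifolds. The source in Theorem 1 is uniform on a cube, so the obstruction here is different. Balakrishnan (2026) asks whether finding a valid transport map can be provably easier than finding the optimal one. Corollary 1 and Theorem 3 give worst-case separations of this kind.

Taşkesen et al. (2021, 2022) prove #P-hardness of high-precision OT for succinctly described marginals. Niles-Weed and Rigollet (2019) prove statistical-query lower bounds. Neither result addresses constant accuracy when global optimization is free. Proposition 1 follows the Sinkhorn analyses of Altschuler et al. (2017) and Dvurechensky et al. (2018).

The link between nested quantifiers and circuits is due to Furst, Saxe and Sipser (1984). Computing a matching number exactly is at least as hard as counting, so Håstad's (1986) bound applies to it. Approximate counting has constant depth, however (Stockmeyer, 1983), and we know of no earlier lower bound for the gap problem in Theorem 2.

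The closest analogue we know is the distributed lower bound of Kuhn, Moscibroda and Wattenhofer (2016). In their model, information travels along one graph edge per round, whereas our gates may read the whole graph. Hiding a matching behind a few vertices of high degree comes from sublinear-time lower bounds (Parnas and Ron, 2007; Behnezhad et al., 2023). Our proof of Lemma 1 builds on Razborov's (1995) encoding method. Its choice of a term with the fewest free variables follows the minimal-fragment arguments of Alweiss et al. (2021) and Park and Pham (2024).

## 6 Entropic, quadratic and cosine costs

### 6.1 Entropic transport

Let $C_\eta(c)=\min_\pi\{\int c\,d\pi+\eta\,\mathrm{KL}(\pi\|\rho\otimes\rho)\}$. Sinkhorn's algorithm estimates entropic costs to constant accuracy in $O(1/\eta)$ iterations. In our model, this dependence can be improved by at most a factor of order $\log s$.

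**Corollary 2.** *Let $1/(5d)\le\eta\le1/10$. A solver of size $s$ and depth $k\ge1$ that estimates $C_\eta(c)$ within $0.4$ for every $c\in\mathcal C_d$ has $k=\Omega\big(1/(\eta\log s)\big)$.*

The proof is in Appendix C.

### 6.2 Explicit generators

Now let $c(x,y)=|x-y|^2$. Each marginal is the output law of a Boolean circuit with uniform input bits and values in $\{-1,0,1\}^d$. Call a pair of such generators *regular* if its optimal plan is unique and induced by a map.

**Theorem 3 (PSPACE-completeness).** *Given a pair promised to be regular and a point $x$ in the source support, computing $T_*(x)$ is PSPACE-complete. Moreover, the following are equivalent.*

- *$\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*
- *Every regular pair admits a ReLU network $T$, with description length bounded by a fixed polynomial in that of the pair, such that $\mathbb E_{\rho_a}|T-T_*|^2\le d/1000$.*

*The hard pairs have an explicit polynomial-size transport map. They are also hard for the negative cosine similarity cost.*

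Appendix E gives the proof. It uses exponentially long paths, as in the other-end-of-the-line problem (Papadimitriou, 1994).

## 7 Conclusion and limitation

For smooth twisted black-box costs, the depth needed to estimate the OT cost at polynomial size and constant accuracy is linear in the dimension, up to logarithms. A two-player formulation does not suffice, even when both players optimize perfectly. Polynomial guarantees for such a method must therefore use more about the cost than smoothness and the twist condition.

**Limitation.** Theorem 1 is a worst-case, black-box result and does not cover the quadratic cost. It also excludes solvers that rely on exponentially accurate integrals. Theorem 3 concerns explicit inputs, but its instances are ill-conditioned: an easy transport map has exponentially small excess cost. We do not determine the complexity of estimating the quadratic cost to constant accuracy for explicit generators.

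## Appendix A. Proof of the Switching Lemma

Fix an order on the terms of $F$ and on the literals in each term. A partial assignment *satisfies* a term if it makes all its literals true. It *falsifies* a term if it makes one of them false. Write $R=R_\omega$.

**A witness of failure.** Consider the following decision procedure, started from $R$. If some term is satisfied, output one. If all terms are falsified, output zero. Otherwise, among the terms not yet falsified, take the first one with the fewest free variables. Query those variables and repeat.

Call $\omega$ *bad* if some run makes at least $t$ queries. It suffices to bound the probability of this event.

For bad $\omega$, choose such a run by a fixed rule depending only on $R$. Stop at the end of the round in which the number of queries reaches $t$. This gives terms $F_1,\dots,F_\ell$ and disjoint nonempty sets $Z_1,\dots,Z_\ell$ of queried edges. With $Z=\bigcup_iZ_i$ and $m=|Z|$, we have

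$$
\ell\le t,\qquad t\le m<2t .
$$

Let $\beta:Z\to\{0,1\}$ record the answers. Let $\sigma:Z\to\{0,1\}$ give, on $Z_i$, the values required by $F_i$. Let $R_i$ be $R$ extended by $\beta$ on $Z_1\cup\dots\cup Z_{i-1}$. Then:

- **(a)** Extending $R_i$ by $\sigma$ on $Z_i$ satisfies $F_i$.
- **(b)** Extending $R_i$ by $\sigma$ on a proper subset of $Z_i$ satisfies no term.

Indeed, a term violating (b) would be unfalsified under $R_i$ and would have fewer than $|Z_i|$ free variables.

Call a bad $\omega$ *clean* if $A$ contains no edge that both occurs in $F_1,\dots,F_\ell$ and misses $D$. There are at most $t^2$ such edges. Given $(D,R)$, each still lies in $A$ with probability $q$. Hence

$$
\Pr(\text{bad})\le2\Pr(\text{bad and clean}). \tag{4}
$$

**Encoding.** Let $\omega$ be bad and clean. Let $U$ be the set of endpoints of $Z$, and put $Z^+=\{e\in Z:\sigma(e)=1\}$. Then $U\cap D=\varnothing$, $Z\cap A=\varnothing$ and $Z\subseteq B$. Define

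$$
\omega'=(D',A',B')=(D\cup U,\ A\cup Z^+,\ B\setminus Z).
$$

Since $|U|\le2m$ and $p\le1/2$,

$$
\Pr(\omega)\le\Big(\frac{2p}{\delta^2q}\Big)^m\Pr(\omega')=(2^{10}t^5)^{-m}\Pr(\omega'). \tag{5}
$$

We show that $\omega$ can be recovered from $\omega'$ and a short advice string. The decoder will discover the vertices of $U$ one at a time. Number them in order of discovery. The advice has two parts.

- For each edge $e\in Z$, it lists the numbers of its two endpoints, the index $i$ with $e\in Z_i$, and the bits $\sigma(e),\beta(e)$.
- For each discovery, it gives a pointer in $\{1,\dots,2t\}$. The list is padded to length $2m$.

For given $m$, the number of advice strings is at most

$$
\big((2m)^2\cdot t\cdot4\big)^m(2t)^{2m}\le(2^8t^5)^m. \tag{6}
$$

**Decoding.** Suppose the set $W\subsetneq U$ has been discovered. Call an edge of $Z$ *known* if both its endpoints lie in $W$. The advice identifies the known edges and their labels. It also identifies the least $i$ such that $Z_i$ contains an unknown edge.

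The decoder computes the restriction $R_{(D'\setminus W,A',B')}$ and overwrites it on known edges as follows:

- by $\beta$ on $Z_1,\dots,Z_{i-1}$;
- by $\sigma$ on the known edges of $Z_i$;
- by $*$ on the known edges of later blocks.

Call the result $P$. Let $P_0$ be $R_i$ extended by $\sigma$ on the known edges of $Z_i$. By (b), $P_0$ satisfies no term.

*Claim 1. $P$ and $P_0$ agree on every edge $e$ that misses $U\setminus W$.*

If $e\in Z$, then $e$ is known and the claim holds by construction. If $e\notin Z$, its membership in $A'$ and $B'$ is the same as in $A$ and $B$. Also, $e$ meets $D'\setminus W=D\cup(U\setminus W)$ exactly when it meets $D$. Thus $P(e)=R(e)=P_0(e)$.

*Claim 2. $P$ satisfies $F_i$.*

Let $e$ occur in $F_i$. If $e$ misses $U\setminus W$, it is not an unknown edge of $Z_i$, so Claim 1 and (a) show that it has the required value. Otherwise $P(e)=\mathbf 1[e\in A']$, and there are three cases.

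- If $e\in Z$, it is unknown, so it lies in no block before $Z_i$. It lies in no later block either, because all variables of $F_i$ are fixed after round $i$. Thus $e\in Z_i$ and $P(e)=\sigma(e)$.
- If $e\notin Z$ and $e$ meets $D$, then $P(e)=\mathbf 1[e\in A]=R(e)$.
- If $e\notin Z$ and $e$ misses $D$, then (a) shows that $R(e)$ is fixed, so $R(e)=0$. Cleanliness gives $P(e)=0$ as well.

In each case (a) shows that the value is the required one. This proves Claim 2.

The decoder now takes the first term satisfied by $P$, which exists by Claim 2. Since $P_0$ satisfies no term, Claim 1 shows that this term contains an edge with an endpoint in $U\setminus W$. The next pointer selects such an endpoint, and the decoder adds it to $W$.

The assignment $P$ depends only on $\omega$, the witness and $W$. The encoder can therefore run this process first and number the vertices afterwards, so the advice is well defined. Once $W=U$, the decoder knows $Z$ and $Z^+$, and recovers $\omega$.

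Combining (4), (5) and (6) gives

$$
\Pr(\text{bad})\le2\sum_{m\ge t}4^{-m}\le3\cdot4^{-t}.\qquad\square
$$

## Appendix B. Proof of the Matching Lower Bound

Set $t=\lceil\log_4(30S)\rceil\le\log_2S+4$ and $\delta=\varepsilon/(12k)$. Take $p,q$ from Lemma 1. Suppose the inequality in Theorem 2 fails. Then $p\ge36\varepsilon^{-2}N^{-1/k}$, and consequently

$$
p^k\varepsilon^2N\ge36,\qquad t\le p^{-k}\le\varepsilon N/3. \tag{7}
$$

Sample independent triples $(D_j,A_j,B_j)$, $1\le j\le k$, on the complete bipartite graph. In round $j$, apply (3) to the edges that are still free.

Suppose all inputs of a gate have decision trees of depth at most $t$. If it is an OR gate, it is computed by a DNF of width $t$. If it is an AND gate, its negation is. Apply Lemma 1 in round $j$ to the gates of height $j$. Except with total probability $3S4^{-t}\le1/10$, the output gate has a decision tree of depth at most $t$ after round $k$.

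Put $D=\bigcup_jD_j$ and $B=\bigcap_jB_j$. Every edge fixed to one meets $D$. The free edges are exactly the edges of $B$ that miss $D$.

Since $\mathbb E|D|\le2Nk\delta=\varepsilon N/6$, we have $|D|\le\varepsilon N/3$ with probability at least $1/2$.

The graph $B$ contains each edge independently with probability $p^k$. By (7), the probability that two vertex sets on opposite sides, each of size at least $\varepsilon N/3$, span no edge of $B$ is at most

$$
4^N\exp(-p^k\varepsilon^2N^2/9)\le(4e^{-4})^N<1/10 .
$$

Outside this event, every maximal matching of $B$ has more than $(1-\varepsilon/3)N$ edges.

Fix an outcome with all three properties. Let $G_0$ be obtained by setting every free edge to zero. Its matching number is at most $|D|\le\varepsilon N$.

The decision tree reads at most $t$ free edges on $G_0$. Keep those at zero and set all other free edges to one, obtaining $G_1$. The circuit gives the same answer on $G_0$ and $G_1$. But the matching number of $G_1$ is at least

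$$
(1-\varepsilon/3)N-|D|-t\ge(1-\varepsilon)N .
$$

This is a contradiction. $\square$

## Appendix C. Proof of the Depth Lower Bound

### C.1 From graphs to smooth twisted costs

Fix $\varepsilon=1/400$ and an integer $1\le r\le d/2$. Let $G$ be a bipartite graph with vertex set $\{\pm1\}^r$ on each side, so that $N=2^r$. Write $x=(x',x'')$ and $y=(y',y'')$, with each block in $\mathbb R^{d/2}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,1/2]$ and one on $[1,\infty)$. With $\kappa=\varepsilon/(2d)$, define

$$
\phi_u(x')=\prod_{i=1}^r\chi(r u_ix'_i/\varepsilon),\qquad
g(x',y')=1-\sum_{(u,v)\in G}\phi_u(x')\phi_v(y'),
$$

$$
c_G(x,y)=(1-\varepsilon)\,g(x',y')+\frac\kappa2\big(|x'-y''|^2+|x''-y'|^2\big).
$$

The functions $\phi_u$ have disjoint closed supports. Hence $0\le g\le1$, and $0\le c_G\le1$ on $X\times X$. Moreover, near any given point, $c_G$ depends on at most one edge indicator of $G$.

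Given $x$, the gradient $\nabla_{x''}c_G$ determines $y'$, and then $\nabla_{x'}c_G$ determines $y''$. The other injectivity condition is symmetric. First partial derivatives of $g$ are $O(d)$, and second partial derivatives are $O(d^2)$. With $M=(1-\varepsilon)\nabla^2_{x'y'}g$,

$$
\nabla^2_{xy}c_G=\begin{pmatrix}M&-\kappa I\\-\kappa I&0\end{pmatrix},\qquad
(\nabla^2_{xy}c_G)^{-1}=-\begin{pmatrix}0&\kappa^{-1}I\\\kappa^{-1}I&\kappa^{-2}M\end{pmatrix}.
$$

Since $\|M\|=O(d^3)$, we have $c_G\in\mathcal C_d$ for a suitable $K_0$.

Suppose $G$ has a matching of size at least $(1-\varepsilon)N$. Extend it to a bijection $\tau$. Draw $u$ uniformly. Then draw $x,y$ independently from $\rho$, conditioned on their first $r$ signs being $u$ and $\tau(u)$. We have $g=0$ unless $u$ is unmatched or one of these $2r$ coordinates has modulus below $\varepsilon/r$. These events have total probability at most $3\varepsilon$. The coupling has relative entropy $r\ln2$, so

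$$
C(c_G)\le4\varepsilon=0.01,\qquad C_\eta(c_G)\le0.01+\eta r\ln2. \tag{8}
$$

Suppose instead that the matching number is at most $\varepsilon N$. By König's theorem, $G$ has a vertex cover of at most that size. Under any coupling, the sign patterns then form an edge with probability at most $\varepsilon$. Therefore

$$
C_\eta(c_G)\ge C(c_G)\ge(1-\varepsilon)^2\ge0.99. \tag{9}
$$

### C.2 From solvers to circuits

We use the circuit form of Stockmeyer's (1983) theorem: *for every $b\ge2$, a circuit of absolute constant depth and size $2^{b^{O(1)}}$ computes the sum of $2^b$ bits within a factor $1\pm1/b$.*

**Lemma 2.** *For every deterministic solver of size $s$ and depth $k$, admissible answers can be chosen so that its output on $c_G$ is computed from $G$ by a circuit of depth $O(k+1)$ and size $2^{(k+1)s^{O(1)}}$.*

*Proof.* We induct on $k$. An evaluation is determined by one input bit, and every other answer has $O(s)$ bits. There are therefore $2^{O(s^2)}$ possible transcripts. Each output bit is an OR, over transcripts, of an AND of conditions on individual answers.

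It remains to compute the answer to an optimization or integration step from the numbers $a_w$. We use constant depth and size $2^{s^{O(1)}}$. Any function of polynomially many bits in $s$ has such a circuit, namely its DNF.

For optimization, pairwise comparisons identify the first maximizer or minimizer, and hence its value.

For integration, first compute $a=\max_wa_w$. Then write the integers $\lfloor2^{3s}e^{a_w-a}\rfloor$ in unary. Their sum is at least $2^{3s}$, so rounding causes relative error at most $2^{-2s}$. Apply Stockmeyer's theorem with $b=10s$. The approximate sum and $a$ determine an admissible answer.

Each level thus adds constant depth and multiplies the size by at most $2^{s^{O(1)}}$. $\square$

### C.3 Completion of the proofs

Suppose a solver of depth $k\ge1$ separates the two families of graphs in (8) and (9). We claim that

$$
r\le Kk\log_2s \tag{10}
$$

for an absolute constant $K$.

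If $k>s$, this follows from $r\le d\le s$. Otherwise Lemma 2 gives a separating circuit with depth $O(k)$ and $\log S\le s^{O(1)}$.

For a randomized solver, take $O(N^2)$ independent copies. By Hoeffding's inequality and a union bound over the $2^{N^2}$ graphs, some choice has at least $60\%$ correct copies on every graph in the two families. Approximate counting combines them within the same bounds on depth and size.

Theorem 2 now gives $2^{r/O(k)}\le s^{O(1)}$, which is (10).

Taking $r=d/2$ proves **Theorem 1**. Taking the least $r$ that violates (10) proves **Remark 3**, since the table has $4^r$ bits. Taking $r=\lfloor1/(10\eta)\rfloor\le d/2$ proves **Corollary 2**, since the entropic cost in (8) is then below $0.08$.

For **Corollary 1**, take $r=d/2$. Use Lemma 2 to fix circuits for the values of $T$ and $f$ on each cube. Refine the partition into $2^{s^{O(1)}}$ congruent cubes of diameter at most $0.01/\Lambda$. At each center $x$, consider

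$$
c_G(x,T(x))-f(T(x))+f(x).
$$

This quantity has modulus at most $2s+1$. It can be computed to polynomially many bits in constant additional depth, by distinguishing the possible values of $T(x)$. After a shift to make it positive, approximate counting gives its mean within $0.01$. We thus obtain $\mathcal L(T,f)$ within $0.02$.

Under the first hypothesis, (2) gives $|\mathcal L(T,f)-C(c_G)|\le1/4$. Under the second, the same inequality holds with $f=0$, because $c_G$ is $\Lambda$-Lipschitz. Thresholding at $1/2$ separates the two families, and (10) follows as before. $\square$

## Appendix D. Proof of the Depth Upper Bound

Choose the grid fine enough that moving points to their centers changes $c$ by at most $\varepsilon/4$. This is possible with $N\ge3$ and $\ln N=O(d\log d)$. Put $\eta=\varepsilon/(4\ln N)$.

Every coupling of the uniform grid distribution $u$ with itself has relative entropy at most $\ln N$ with respect to $u\otimes u$. The entropic cost $V_*\in[0,1]$ on the grid is therefore within $\varepsilon/2$ of $C(c)$.

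First run Algorithm 1 exactly. Put $V_j=\operatorname{mean}(h_j+h_{j+1})$, and let $u_j$ be the $z'$-marginal of the probability distribution

$$
N^{-2}\exp\big((h_{j+1}(z)+h_j(z')-c_j(z,z'))/\eta\big).
$$

Then $h_{j+2}=h_j-\eta\ln(Nu_j)$. By Pinsker's inequality,

$$
V_{j+1}-V_j=\eta\,\mathrm{KL}(u\|u_j)\ge\tfrac\eta2\|u-u_j\|_1^2 .
$$

The entropic semi-dual objective is concave and has maximum $V_*$. At $h_j$ it has value $V_j$ and gradient $u-u_j$. Both $h_j$ and a maximizer have oscillation at most one, since $0\le c\le1$. Hence $0\le V_*-V_j\le\|u-u_j\|_1$.

As long as $V_*-V_j>\varepsilon/4$, each iteration therefore gains at least $\eta\varepsilon^2/32$. Since $V_0\ge0$, it suffices to take $J=\lceil32/(\eta\varepsilon^2)\rceil=O(d\log d)$.

Each update is one integration step and is nonexpansive in the supremum norm. Its errors thus accumulate to $O(J/s)$. Since $|h_j|\le j$, the final average takes one more level and has error $O(J/s)$ too. A polynomial $s$ makes the total less than $\varepsilon/4$. $\square$

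## Appendix E. Proof of PSPACE-completeness

We use three known facts.

1. The minimum weight of a bipartite perfect matching, with polynomially bounded integer weights, is computable by uniform circuits of quasi-polynomial size and polylogarithmic depth, hence in polylogarithmic space (Fenner et al., 2016).
2. For every $L\in\mathrm{PSPACE}$ there are a polynomial $m$ and permutations $g_{z,t}\in S_5$, computable in time polynomial in $|z|$, whose ordered product over $1\le t\le2^{m(|z|)}$ fixes $1$ exactly when $z\in L$ (Barrington, 1989; Cai and Furst, 1991).
3. If every language in PSPACE has polynomial-size circuits correct on $90\%$ of the inputs of each length, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ (Babai et al., 1993; Sudan et al., 2001).

**Upper bound.** Pad the generators to the same seed length. OT becomes an assignment problem on the seeds, with integer weights at most $4d$ that are computable in polynomial time. By fact 1, its value is computable in polynomial space.

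To find $T_*(x)$, take a seed producing $x$ and search for a partner seed whose forced assignment preserves the optimal value. Regularity shows that this partner produces $T_*(x)$. If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, then $T_*$ has polynomial-size circuits, and so has exact ReLU networks on its support.

**Construction.** Fix $L\in\mathrm{PSPACE}$ and an input length. Extend the permutations of fact 2 to $\{1,\dots,8\}$. Prepend identities so that their number $M$ is a power of two and the first half are identities.

For each $z$, build a tree with a root and vertices $(z,t,j)$, where $1\le t\le M$ and $1\le j\le8$. Join the root to every $(z,1,j)$. For $t\ge2$, join $(z,t-1,j)$ to $(z,t,g_{z,t}(j))$. The tree consists of eight paths leaving the root. Mark the leaf $(z,M,1)$.

Give each vertex $v$ of this forest its binary name $\bar v\in\{\pm1\}^b$, and put $d=2b$. Define $y_v=(\bar v,0)$ if $v$ has even depth, and $y_v=(0,\bar v)$ otherwise. For an edge $e$ with even endpoint $u$ and odd endpoint $v$, define $x_e=(\bar u,\bar v)$. Then

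$$
\langle x_e,y_w\rangle\le b,\qquad\text{with equality exactly when } w\in e. \tag{11}
$$

Let $\rho_a$ be uniform on the points $x_e$. Let $\rho_b$ be uniform on the points $y_v$ with $v$ unmarked.

Both laws are generated injectively from a uniform triple $(z,t,j)$. For $\rho_a$, take the edge from that vertex to its parent. For $\rho_b$, take the vertex itself, replacing the marked leaf by the root. Recovering the triple from $x_e$ and applying the second generator is an explicit transport map.

**The Monge map.** Norms are constant on each support. Thus the quadratic and cosine problems both maximize the expected inner product.

Send each edge to its endpoint farther from the marked leaf of its tree. This is a bijection onto the unmarked vertices, and it attains equality in (11). Every optimal plan is therefore supported on edge–vertex incidences. The incidence graph is a forest, and a coupling supported on a forest is determined by its marginals. Hence the pair is regular and this bijection is $T_*$.

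Consider the edge from $(z,t,1)$ to its parent, where $t\le M/2$. It is sent to the parent exactly when its path ends at the marked leaf, that is, exactly when $z\in L$. This proves PSPACE-hardness.

Finally, suppose $\mathbb E|T-T_*|^2\le d/1000$. The two endpoints of an edge satisfy $|y_u-y_v|^2=d$. By Markov's inequality, rounding $T(x_e)$ to the nearer endpoint fails with probability at most $4/1000$.

The edges just considered have total mass $1/16$, so the failure probability on them is at most $0.064$. Fixing the best $t$ gives a polynomial-size circuit that decides $L$ on more than $90\%$ of inputs. Fact 3 gives $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. $\square$
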